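\documentclass[10pt,journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb,bm,mathtools}
\usepackage{enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\conv}{conv}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
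\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Minimax Backlog for Wireless Scheduling with Switching Costs and Unknown Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Putting base stations (BSs) to sleep saves energy, but changing their state has a cost, and infrequent changes make packets wait. For bounded i.i.d.\ arrivals and channels with unknown statistics, and loads strictly inside the capacity region, Krishnasamy et al.\ showed that the sum of activation and switching costs can be brought arbitrarily close to its minimum with stable queues. We determine how long these queues must be in the worst case. Fix positive cost coefficients, the peak rate, and the slack between the load and the capacity boundary. We give a policy that knows no statistics and whose long-run excess cost is at most a fraction $\epsilon$ of the cost of keeping all BSs on. In every network with $N$ links, its mean backlog per link is $O(\min\{\sqrt N/\epsilon,\,1/\epsilon^2\})$. Conversely, for small $\epsilon$, large even $N$, and slack at most a quarter of the peak rate, we construct a network with non-pairwise interference in which every policy with this cost has a backlog of at least this order, even if it knows the statistics. In that range the two bounds also match, up to absolute constants, in the cost ratio, the peak rate and the slack. The upper bound uses a randomly ordered periodic activation timetable, and the lower bound uses a discrepancy property of random sign matrices.
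\end{abstract}

\section{Introduction}
\label{sec:intro}
A dense cellular network is provisioned for its peak load, so most of the time it can carry its traffic with only some of its base stations (BSs) turned on. The cheapest way to do so often shares time among several sets of active BSs. An operator who does this faces two competing expenses.

\noindent{\bf (i) Network cost} is paid for each slot in which a BS is on, and again whenever a BS is turned off. To make the second part small, the operator has to hold each active set for a long time.

\noindent{\bf (ii) Backlog} builds up at the links that the current active set serves poorly. It grows with the holding time and, as we will see, with the number of sets that have to be visited.

Krishnasamy, Akhil, Arapostathis, Sundaresan and Shakkottai \cite{KAASS} formulated this problem for fading channels that can be observed only at active BSs. Their main result \cite[Th.~3]{KAASS} is a policy that learns the arrival and channel statistics, stabilizes the queues, and has a cost arbitrarily close to the optimum. That theorem does not quantify the queue lengths or the learning time, and one of its parameters must be chosen below the unknown distance to the capacity boundary. In this paper we ask how much backlog a given cost gap requires, and whether a learning policy can attain it.

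\subsection*{Main Contributions}
We keep the model of \cite{KAASS}, in which arrivals and channels are i.i.d.\ over time and interference is described by arbitrary sets of feasible rates. Let $N$ be the number of links, $B$ a bound on the arrivals and service per link and slot, and $\theta$ the ratio of the switching cost to the activation cost. Let $\zeta>0$ be the largest amount that can be added to every arrival rate without leaving the capacity region. Call a policy $\epsilon$-optimal if its long-run cost exceeds the optimum by at most $\epsilon$ times the cost of keeping all BSs on. Our bounds on the mean backlog per link are expressed through
\begin{align}
\label{eq:psi}
\Psi:=\frac{B^2}{\epsilon\zeta}+\frac{B\theta}{\epsilon}\,\min\Bigl\{\sqrt N,\ \frac{B}{\epsilon\zeta}\Bigr\}.
\end{align}

{\bf Insufficiency of independent time-sharing:} The policy of \cite{KAASS} imitates a rule that redraws the active set independently at rare random times. This rule needs a backlog of order at least $1/\epsilon^2$ already on a single link with known statistics (Proposition~\ref{prop:static}). For a fixed network, $\Psi$ is of order $1/\epsilon$. We therefore replace the independent draws by a periodic timetable. Our results are as follows.

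\begin{enumerate}
\item {\bf A learning policy with finite-time guarantees:} For every network with $\zeta>0$ and every $\epsilon\in(0,1]$, our policy is $\epsilon$-optimal and has backlog $O(\Psi)$, with an absolute constant (Theorem~\ref{thm:upper}). It uses neither the statistics nor $\zeta$. Its average cost approaches the long-run guarantee in a time that is nearly linear in $N$ and does not depend on the number of channel states or activation sets.

\item {\bf A matching lower bound:} For even $N\ge512$, $\epsilon\le1/600$ and $\zeta\le B/4$, there is a network in which every $\epsilon$-optimal policy has backlog $\Omega(\Psi)$, even with known statistics (Theorem~\ref{thm:lower}). In this range $\Psi$ is thus the minimax backlog up to absolute constants, jointly in all five parameters.
\end{enumerate}

For fixed $B$ and $\zeta$, the minimax backlog without switching costs is of order $1/\epsilon$, independently of $N$. A fixed positive switching cost multiplies it by $\sqrt N$ until $N$ reaches the order of $1/\epsilon^2$. Beyond that size it stays of order $1/\epsilon^2$.

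\subsection*{Related Work}
After \cite{KAASS}, the closest result we know is due to Wang, Llorca, Tulino and Javidi \cite{WLTJ}. They give an $[O(1/V),O(V)]$ cost--backlog tradeoff for multi-hop cloud networks with reconfiguration delay and cost. Their capacities are deterministic and known, and their bounds contain a network-dependent constant. For a fixed network, Theorem~\ref{thm:upper} gives the same order with unknown, partially observed fading. Theorems~\ref{thm:upper} and~\ref{thm:lower} further identify the worst-case dependence on the network size. Queue lengths under reconfiguration delay, without a cost objective, are studied in \cite{WMJ}. Their scaling with the network size, without switching overhead, is studied in \cite{SWZ}.

Energy--delay tradeoffs without switching costs were established in \cite{BG,Neely07}. Huang, Liu and Hao \cite{HLH} use learning to obtain polylogarithmic backlog when the state is fully observed and the dual problem satisfies additional conditions. Neely \cite{Neely09} treats two-stage decisions with unknown statistics and no switching cost. We use his observation that it suffices to estimate expected Max-Weight values, instead of the whole channel distribution. Constrained bandits with costly or limited switching are studied in \cite{SLJL,SXZ}. In particular, \cite{SXZ} saves switches by playing a sparse solution of a linear program in consecutive runs. These two papers bound regret rather than packet backlog.

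Several of our tools are classical. We use Max-Weight \cite{TE}, schedules obtained from a convex decomposition of a rate vector \cite{CCH}, and a virtual queue in the spirit of regulators and shadow queues \cite{Humes,BSS}. Ordering vectors so that their partial sums stay small is the Steinitz problem \cite{Barany}. The hard network is built from an embedding of Kashin's type \cite{Kashin}.

\paragraph*{Notation} Table~\ref{tab:notation} lists the main symbols. Inequalities and positive parts of vectors are coordinatewise, and a scalar added to a vector is added to each coordinate. We write $|j|$ for the number of ones in a binary vector $j$. Logarithms are natural.

\section{System Model}
Time is slotted. There are $M$ BSs and $N$ links. A link is a connected BS--user pair, and each link has its own queue.

\subsection{Arrival and Channel Model}
The arrival vectors $\bA(t)\in\{0,\dots,B\}^N$ are i.i.d.\ over time with mean $\bl$. The channel states $H(t)$ are i.i.d.\ with law $\bm\mu$ on a finite set $\mathcal H$, and are independent of the arrivals. In state $h$, with all BSs on, the feasible rate vectors form a nonempty set $\mathcal R(h)\subseteq\{0,\dots,B\}^N$. The scheduler knows $B$ and the sets $\mathcal R(h)$.

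For an activation vector $j\in\{0,1\}^M$, let $\br\circ j$ be the vector $\br$ with the links of the inactive BSs set to zero. As in \cite{KAASS}, the feasible rates under $j$ are $\mathcal R(h)\circ j$, and this set is assumed to be contained in $\mathcal R(h)$.

\subsection{Resource Allocation}
In slot $t$ a policy first chooses $\bJ(t)\in\{0,1\}^M$, using past observations and its own randomness. It then observes the channel at the active BSs. This reveals $\mathcal R(H(t))\circ\bJ(t)$, and it reveals $H(t)$ itself when $\bJ(t)=\one$. Finally it chooses $\bS(t)\in\mathcal R(H(t))\circ\bJ(t)$. The queues and the network cost are given by
\begin{align*}
\bQ(t+1)&=\bigl(\bQ(t)+\bA(t)-\bS(t)\bigr)^+,\\
C(t)&=\mathsf C_0\,\bigl|(\bJ(t-1)-\bJ(t))^+\bigr|+\mathsf C_1\,|\bJ(t)|,
\end{align*}
where $\mathsf C_0\ge0$ and $\mathsf C_1>0$ are known. The initial state $(\bJ(0),\bQ(1))$ is arbitrary and deterministic.

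\begin{table}[t]
\caption{General Notation}
\label{tab:notation}
\centering
\begin{tabular}{||c|l||}
\hline
\bfseries Symbol & \bfseries Description\\ \hline\hline
$M$, $N$ & Numbers of BSs and links\\ \hline
$B$ & Bound on arrivals and service per link and slot\\ \hline
$\theta=\mathsf C_0/\mathsf C_1$ & Ratio of switching cost to activation cost\\ \hline
$\Gamma$, $f$ & Mean rate region and its support function\\ \hline
$\zeta$ & Slack of the arrival rates\\ \hline
$F$, $C^*$ & Value of the linear program, and optimal cost\\ \hline
$C^\varphi$, $\bar Q^\varphi$ & Long-run cost and backlog per link of a policy $\varphi$\\ \hline
\end{tabular}
\end{table}

\section{Optimization Framework}

\subsection{Backlog, Network Cost, and the Optimization Problem}
\begin{definition}[Network Cost and Backlog of a Policy]
For a policy $\varphi$, let
\[
C^\varphi:=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\EE\,C(t),\qquad
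\bar Q^\varphi:=\limsup_{T\to\infty}\frac1{NT}\sum_{t=1}^T\EE\norm{\bQ(t)}_1 .
\]
\end{definition}

\begin{remark}
\label{rem:stability}
If $\bar Q^\varphi\le q$ for some $q>0$ and every initial state, then Markov's inequality gives $\liminf_T\frac1T\sum_{t\le T}\PP[\norm{\bQ(t)}_1\le2Nq]\ge\frac12$. The network is then stable in the sense of \cite[Def.~1]{KAASS}.
\end{remark}

The mean rate region and its support function are
\[
\Gamma:=\sum_{h\in\mathcal H}\mu(h)\conv\mathcal R(h),\qquad
f(\bq):=\max_{\bs\in\Gamma}\bq\cdot\bs=\EE\max_{\br\in\mathcal R(H(1))}\bq\cdot\br .
\]
\begin{definition}[Slack]
The slack is $\zeta:=\max\{z\in\RR:\bl+z\le\bs\text{ for some }\bs\in\Gamma\}$.
\end{definition}
Note that $\zeta\le B$. We assume $\zeta>0$, which is implied by the hypothesis of \cite[Th.~3]{KAASS}.

For $\bm\nu\in\RR^N$, let
\begin{align}
\label{eq:lp}
F(\bm\nu):=\min\Bigl\{\sum_j\sigma_j|j|\ :\ \sigma_j\ge0,\ \sum_j\sigma_j=1,\ \bs_j\in\Gamma\circ j,\ \sum_j\sigma_j\bs_j\ge\bm\nu\Bigr\},
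\end{align}
where $j$ ranges over $\{0,1\}^M$ and $\min\emptyset=\infty$. Put $C^*:=\mathsf C_1F(\bl)$. After a change of variables, $C^*$ is the value of the linear program in \cite[Sec.~III-C]{KAASS}. It is shown there that $C^*$ is at most the cost of any stabilizing ergodic Markov policy. An upper bound relative to $C^*$ therefore also holds relative to the benchmark of \cite{KAASS}.

\begin{definition}[$\epsilon$-Optimality]
A policy $\varphi$ is $\epsilon$-optimal if $C^\varphi\le C^*+\epsilon\,\mathsf C_1M$.
\end{definition}
The problem is to minimize $\bar Q^\varphi$ over $\epsilon$-optimal policies.

\subsection{Sensitivity of the Linear Program}
Given estimates $(\hat{\bm\mu},\hat\bl)$, we write $\hat\Gamma,\hat f,\hat\zeta,\hat F$ for the corresponding quantities. We call the estimates \emph{$\eta$-accurate} if
\[
\norm{\hat\bl-\bl}_\infty\le\eta\qquad\text{and}\qquad|\hat f(\bq)-f(\bq)|\le\eta\norm{\bq}_1\quad\text{for all }\bq\ge0 .
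\]
\begin{lemma}
\label{lem:lp}
\begin{enumerate}[label=(\Roman*)]
\item If \eqref{eq:lp} is feasible, it has an optimal solution with at most $N+1$ nonzero $\sigma_j$.
\item For $0\le z\le\zeta$, we have $F(\bl+z)\le F(\bl)+Mz/\zeta$.
\item If the estimates are $\eta$-accurate, then $|\hat\zeta-\zeta|\le2\eta$, and $\hat F(\hat\bl+z)\le F(\bl+z+2\eta)$ for all $z$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:lp}. We never need the optimal solution to be unique or continuous in the statistics, so the cost vector is not perturbed as it is in \cite{KAASS}.

\subsection{Backlog of Static-Split + Max-Weight}
The static-split + Max-Weight rule of \cite{KAASS} knows the statistics and has parameters $\epsilon_s\in(0,1)$ and $\epsilon_g>0$. It solves \eqref{eq:lp} at $\bl+\epsilon_g$. In each slot it redraws $\bJ(t)$ from the optimal $\bm\sigma$ with probability $\epsilon_s$, and otherwise keeps $\bJ(t-1)$.

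\begin{proposition}
\label{prop:static}
Let $M=N=1$, let $\mathcal R(h)=\{0,1\}$ for all $h$, and let the arrivals be Bernoulli$(1/2)$. For $\epsilon_g\le1/2$ the cost of this rule is $C^*+\mathsf C_1\epsilon_g+\mathsf C_0\epsilon_s(\frac14-\epsilon_g^2)$. If $\epsilon_g\le2^{-6}$, its backlog is at least $2^{-12}/(\epsilon_s\epsilon_g)$.
\end{proposition}
The proof is in Appendix~\ref{app:lp}. For $\theta>0$ and $\epsilon\le2^{-6}$, $\epsilon$-optimality forces $\epsilon_g\le\epsilon$ and $\epsilon_s\le5\epsilon/\theta$. The backlog on this link is then $\Omega(\theta/\epsilon^2)$, however the rule is tuned.

\section{Policy with Unknown Statistics}
\label{sec:policy}

\subsection{An Explore-Exploit Policy with a Periodic Timetable}
Fix $\epsilon\in(0,1]$ and define
\[
K:=N+1,\qquad L:=\max\{1,\lceil8\theta/\epsilon\rceil\},\qquad P:=KL,\qquad \ell:=L\lceil8/(\epsilon L)\rceil .
\]
Thus $\ell$ is a multiple of $L$, and $8/\epsilon\le\ell\le9(1+\theta)/\epsilon$. The policy $\psi(\epsilon)$ of Algorithm~\ref{alg} runs in epochs $e=1,2,\dots$. Epoch $e$ has an explore phase of $n_e$ slots, an exploit phase of $T_e$ slots, and a confidence radius $\eta_e$, where
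\[
n_e:=2^eK,\qquad T_e:=\ell n_e,\qquad\eta_e:=4B\sqrt{N\log(T_e)/n_e}.
\]
Note that $T_e\ge32$ and that $P$ divides $T_e$. Ties are broken by fixed rules, and all random draws are independent.

\begin{algorithm}[t]
\caption{Policy $\psi(\epsilon)$}
\label{alg}
\begin{algorithmic}[1]
\State $\bU(1)\gets\bQ(1)$. In every slot below, choose $\bS(t)$ and update $\bU$ by \eqref{eq:mw}.
\For{$e=1,2,\dots$}
\State For $n_e$ slots, set $\bJ(t)\gets\one$ and $\bx(t)\gets\bA(t)$. \Comment{\textit{Explore}}
\State Compute the empirical statistics $(\hat{\bm\mu},\hat\bl)$ of these $n_e$ slots, and their slack $\hat\zeta$.
\If{$\hat\zeta<32\eta_e$} \Comment{\textit{Exploit, test failed}}
\State For $T_e$ slots, set $\bJ(t)\gets\one$ and $\bx(t)\gets\bA(t)$.
\Else \Comment{\textit{Exploit, test passed}}
\State $d\gets\epsilon\hat\zeta/8+4\eta_e$.
\State Find an optimal solution $(\hat\sigma_j,\hat\bs_j)_j$ for $\hat F(\hat\bl+d)$ with at most $K$ nonzero $\hat\sigma_j$.
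\State Draw a timetable $\chi$ for $\hat{\bm\sigma}$.
\For{$u=1,\dots,T_e$}
\State Draw $\tau$ uniformly from $[u-1,u)$.
\State In the next slot, set $\bJ(t)\gets\chi(\tau)$ and $\bx(t)\gets\hat\bs_{\bJ(t)}-d/2$.
\EndFor
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsubsection{BS Activation}
When the test is passed we have $d\le\hat\zeta/4$, so the program for $\hat F(\hat\bl+d)$ is feasible. Its solution is turned into a \emph{timetable} as follows. Partition $[0,P)$ into intervals of lengths $\hat\sigma_jP$ and label each interval by its vector $j$. Cut $[0,P)$ into $K$ \emph{blocks} of length $L$, and rearrange the labelled blocks by a uniformly random permutation. Extend the labelling with period $P$ to a function $\chi:[0,\infty)\to\{0,1\}^M$. The same permutation is used for the whole phase.

\subsubsection{Rate Allocation}
Max-Weight is applied to a virtual queue $\bU$, whose input is the vector $\bx(t)$ chosen in Algorithm~\ref{alg}:
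\begin{align}
\label{eq:mw}
\bS(t)\in\argmax_{\br\in\mathcal R(H(t))\circ\bJ(t)}\bU(t)\cdot\br,\qquad
\bU(t+1)=\bigl(\bU(t)+\bx(t)-\bS(t)\bigr)^+ .
\end{align}
While a timetable is in use, $\bx(t)$ lies slightly below the rate planned for the current active set. Its coordinates may be negative.

\subsection{Performance Guarantees}
\begin{theorem}
\label{thm:upper}
There is an absolute constant $c$ with the following property. For every network with $\zeta>0$, every $\epsilon\in(0,1]$, every initial state and every $T\ge1$, under the policy $\psi(\epsilon)$,
\begin{enumerate}
\item the network cost satisfies
\[
\frac1T\sum_{t=1}^T\EE\,C(t)\le C^*+\mathsf C_1M\left(\epsilon+\frac{cB}{\zeta}\sqrt{\frac{(1+\theta)N\log(2T)}{\epsilon T}}\right),
\]
\item and, with $\Psi$ as in \eqref{eq:psi}, the backlog satisfies
\[
\frac1{NT}\sum_{t=1}^T\EE\norm{\bQ(t)}_1\le c\,\Psi+\frac{c\,\norm{\bQ(1)}_2^2}{\epsilon\zeta NT}.
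\]
\end{enumerate}
In particular, $\psi(\epsilon)$ is $\epsilon$-optimal and $\bar Q^{\psi(\epsilon)}\le c\Psi$.
\end{theorem}
\begin{proof}[Proof Outline]
A timetable changes the active set at most $2K$ times in $KL$ slots. Together with Lemma~\ref{lem:lp}, this bounds the cost. For the backlog we show that $\bQ\le\bU+\bY$, where $\bY$ is a queue with input $\bA$ and service $\bx$. With accurate estimates, $\bU$ has a negative quadratic drift in every single slot when it is large, so slow switching does not affect it. The queue $\bY$ does not depend on the Max-Weight decisions. It is controlled by the partial sums of the permuted blocks, which we bound in Lemma~\ref{lem:perm}. The complete proof is in Appendix~\ref{app:upper}.
\end{proof}

By Remark~\ref{rem:stability}, Theorem~\ref{thm:upper} gives both guarantees of \cite[Th.~3]{KAASS}, namely stability and an arbitrarily small cost gap. It also shows that the average cost gap is at most $2\epsilon\mathsf C_1M$ as soon as $T/\log(2T)\ge c^2(1+\theta)NB^2/(\epsilon^3\zeta^2)$.

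\subsection{Optimality of the Backlog Bound}
\begin{theorem}
\label{thm:lower}
There is an absolute constant $c'>0$ with the following property. Let $N\ge512$ be even, let $B\ge1$ be an integer, and let $0<\zeta\le B/4$, $0<\epsilon\le1/600$ and $\theta\ge0$. There is a network with these parameters and $M=N$ in which every $\epsilon$-optimal policy $\varphi$ has $\bar Q^\varphi\ge c'\Psi$. The policy may be randomized and history-dependent, and it may know the statistics.
\end{theorem}
\begin{proof}[Proof Outline]
The network has $D$ efficient activation sets, where $\sqrt D$ is of the order of the minimum in \eqref{eq:psi}. The arrival rate is the uniform mixture of their rates. An $\epsilon$-optimal policy must nearly always be close to one of these sets, and moving between two of them turns off a constant fraction of the BSs. In a window whose length is a small multiple of $\theta D/\epsilon$, the policy therefore misses half of the sets on average. By Lemma~\ref{lem:kashin}, the sets can be chosen so that no combination of the others makes up for the missed ones. The resulting deficit per link is of order $B\theta\sqrt D/\epsilon$. The complete proof is in Appendix~\ref{app:lower}.
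\end{proof}

\begin{corollary}
For parameters as in Theorem~\ref{thm:lower},
\[
c'\Psi\ \le\ \sup_{\text{networks}}\ \inf_{\varphi\ \epsilon\text{-optimal}}\bar Q^\varphi\ \le\ \sup_{\text{networks}}\bar Q^{\psi(\epsilon)}\ \le\ c\Psi ,
\]
where the suprema are over networks with $N$ links, rate bound $B$, cost ratio $\theta$ and slack $\zeta$.
\end{corollary}

\subsection{Discussion: Scope of the Results}
{\em 1. Worst case versus individual networks:} Particular networks can have a backlog much smaller than $\Psi$. The network of Theorem~\ref{thm:lower} depends on $\epsilon$ through $D$. It uses the general interference model of \cite{KAASS} and is not specified by a conflict graph.

{\em 2. Few base stations:} The proof of Theorem~\ref{thm:upper} uses only that $2\le K\le2N$ and that $K$ bounds the number of nonzero $\hat\sigma_j$. If $2^M\le N$, one can take $K=2^M$, and $\sqrt N$ is then replaced by $2^{M/2}$ in \eqref{eq:psi}.

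{\em 3. Learning time and computation:} We do not claim that the transient term in the cost bound is optimal. As in \cite{KAASS}, the linear program has exponential size in general. Our policy solves it $O(\log T)$ times in $T$ slots.

\section{Discrepancy of Activation Sequences}
\label{sec:disc}
This section proves the two estimates that produce the factor $\sqrt N$. The first bounds the deficit left by a randomly ordered timetable. Part (a) is Kingman's martingale bound \cite{Kingman}. Part (b) combines it with results of Kac \cite{Kac} and Hoeffding \cite{Hoeffding}.

\begin{lemma}
\label{lem:perm}
Let $b,\delta>0$, and let $K\ge1$ be any integer.
\begin{enumerate}[label=(\alph*)]
\item Let $\xi_1,\dots,\xi_K$ be independent with mean zero, each taking values in an interval of length $b$. Then
\[
\EE\max_{0\le k\le K}\sum_{l=1}^k(\xi_l-\delta)\le\frac{b^2}{8\delta}.
\]
\item Let $v_1,\dots,v_K$ lie in an interval of length $b$ and sum to zero, and let $\pi$ be a uniformly random permutation. Then
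\[
\EE\max_{0\le k\le K}\sum_{l=1}^k(v_{\pi(l)}-\delta)\le\min\Bigl\{\frac{b\sqrt K}2,\ \frac{b^2}{8\delta}\Bigr\}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\alpha=8\delta/b^2$. Hoeffding's lemma gives $\EE\exp(\alpha(\xi_l-\delta))\le\exp(\alpha^2b^2/8-\alpha\delta)=1$. By the maximal inequality for nonnegative supermartingales, the maximum exceeds $x>0$ with probability at most $\exp(-\alpha x)$. Integrating over $x$ gives the claim.

(b) Let $X_1,\dots,X_K$ be bounded and exchangeable, with partial sums $\Sigma_k$, and let $R_k=\max\{0,\Sigma_1,\dots,\Sigma_k\}$. If $\Sigma_k\le0$, then $R_k=R_{k-1}$. If $\Sigma_k>0$, then $R_k=X_1+R'_{k-1}$, where $R'_{k-1}$ is formed in the same way from $X_2,\dots,X_k$. The pairs $(R'_{k-1},\Sigma_k)$ and $(R_{k-1},\Sigma_k)$ have the same law. Hence $\EE R_k-\EE R_{k-1}=\EE[X_1;\Sigma_k>0]=\EE\Sigma_k^+/k$, which yields Kac's formula
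\begin{align}
\label{eq:kac}
\EE R_K=\sum_{k=1}^K\frac{\EE\Sigma_k^+}{k}.
\end{align}
By \cite[Th.~4]{Hoeffding}, the mean of a continuous convex function of a sample sum is no larger for sampling without replacement than for sampling with replacement. By \eqref{eq:kac}, we may therefore replace the $v_{\pi(l)}$ by independent uniform draws $\xi_l$ from $v_1,\dots,v_K$. Part (a) now gives the second bound. Since $\operatorname{Var}\xi_l\le b^2/4$, we also have $\EE\Sigma_k^+\le\frac12\EE|\xi_1+\dots+\xi_k|\le b\sqrt k/4$. Substituting in \eqref{eq:kac} gives the first bound.
\end{proof}

The second estimate provides activation sets for which no ordering avoids a large deficit. It is a version of Kashin's embedding \cite{Kashin} with balanced rows, proved by a standard symmetrization argument. We use Khintchine's inequality in the form $\EE|\sum_l\varepsilon_la_l|\ge(\frac12\sum_la_l^2)^{1/2}$, where the $\varepsilon_l$ are independent uniform signs \cite{Szarek}.

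\begin{lemma}
\label{lem:kashin}
Let $D\ge2$ be even and let $n\ge64D$. There is a matrix $\bG\in\{-1,1\}^{n\times D}$ whose rows sum to zero and such that
\begin{align}
\label{eq:kashin}
\norm{\bG\bz}_1\ge\frac n4\norm{\bz}_2\qquad\text{whenever }\sum_kz_k=0 .
\end{align}
Any two columns of $\bG$ differ in at least $n/6$ positions.
\end{lemma}
\begin{proof}
Draw the rows $\bG_i$ independently as follows. Choose a uniformly random perfect matching of $\{1,\dots,D\}$. Give the two members of each pair opposite signs, uniformly and independently over the pairs.

Let $\mathcal Z$ be the set of unit vectors with coordinate sum zero. For $\bz\in\mathcal Z$, let $\Delta$ be the sum of $\frac12(z_k-z_{k'})^2$ over the pairs $\{k,k'\}$ of the matching. Then $\Delta\le1$. A uniformly random pair has $\EE(z_k-z_{k'})^2=2/(D-1)$, so $\EE\Delta=D/(2(D-1))\ge\frac12$. Khintchine's inequality gives
\[
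\EE|\bG_1\cdot\bz|\ge\EE\sqrt\Delta\ge\EE\Delta\ge\tfrac12 .
\]
Next, apply symmetrization and then the contraction inequality for the $1$-Lipschitz function $|\cdot|$ \cite[Lemmas~26.2 and~26.9]{SSBD}:
\begin{align*}
\EE\sup_{\bz\in\mathcal Z}\Bigl(\EE|\bG_1\cdot\bz|-\frac{\norm{\bG\bz}_1}n\Bigr)
\le\frac2n\EE\sup_{\bz\in\mathcal Z}\sum_i\varepsilon_i|\bG_i\cdot\bz|
\le\frac2n\EE\norm[\Big]{\sum_i\varepsilon_i\bG_i}_2\le2\sqrt{\frac Dn}\le\frac14 .
\end{align*}
Some realization therefore satisfies \eqref{eq:kashin}. Taking $\bz$ to be the difference of two coordinate vectors shows that two columns differ in at least $n\sqrt2/8\ge n/6$ positions.
\end{proof}

\section{Conclusion}
For bounded i.i.d.\ arrivals and channels and general interference, we have determined the worst-case backlog needed for near-optimal activation and switching cost, up to absolute constants, in the parameter range of Theorem~\ref{thm:lower}. A policy that knows no statistics attains it. We leave open the corresponding question for conflict graphs and geometric interference, and the optimal learning time.

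\appendices

\section{Proofs of Lemma~\ref{lem:lp} and Proposition~\ref{prop:static}}
\label{app:lp}
\begin{proof}[Proof of Lemma~\ref{lem:lp}]
(I) The minimum is attained by compactness. Fix the vectors $\bs_j$ of an optimal solution. What remains is a linear program in $\bm\sigma\ge0$ with $N+1$ further constraints. An optimal vertex has at most $N+1$ nonzero coordinates.

(II) Take $\bs\in\Gamma$ with $\bs\ge\bl+\zeta$. Mix an optimal solution for $\bl$, with weight $1-z/\zeta$, and the pair $(\one,\bs)$, with weight $z/\zeta$. The two rate vectors attached to $j=\one$ can be merged because $\Gamma$ is convex. The mixture is feasible for $\bl+z$, and its value is at most $F(\bl)+Mz/\zeta$.

(III) Let $\bq$ range over probability vectors. For $\bs\in\Gamma$, the minimax theorem gives
\[
\max_{\hat\bs\in\hat\Gamma}\min_{\bq}\bq\cdot(\hat\bs-\bs)=\min_{\bq}\bigl(\hat f(\bq)-\bq\cdot\bs\bigr)\ge-\eta .
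\]
So some $\hat\bs\in\hat\Gamma$ satisfies $\hat\bs\ge\bs-\eta$. The same holds with the two regions exchanged, and hence $|\hat\zeta-\zeta|\le2\eta$. We also have $\hat\bs\circ j\ge\bs\circ j-\eta$ for every $j$. Replace each $\bs_j$ in this way in a solution that is feasible for $\bl+z+2\eta$. The result has the same $\bm\sigma$ and provides, under $\hat\Gamma$, a rate of at least $\bl+z+\eta\ge\hat\bl+z$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:static}]
The optimal probability of the on state is $\sigma=\frac12+\epsilon_g$, and $C^*=\mathsf C_1/2$. In stationarity the BS is turned off with probability $\epsilon_s\sigma(1-\sigma)$ per slot. This gives the cost.

Now let $\epsilon_g\le2^{-6}$ and fix an integer $W\ge1$. The process $J$ is independent of the arrivals and $S(t)\le J(t)$. Jensen's inequality gives
\[
\EE Q(t+W)\ge\EE\Bigl(\sum_{t'=t}^{t+W-1}\bigl(\sigma-J(t')\bigr)\Bigr)^+-\epsilon_gW .
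\]
As $t\to\infty$, the right side converges to its value for stationary $J$, which we now bound. The redraws cut the window into $\nu$ runs, of lengths $w_1,\dots,w_\nu$, where $\EE\nu\le1+\epsilon_sW$. Given the runs, their states $I_1,\dots,I_\nu$ are independent Bernoulli$(\sigma)$ variables. Let $I'_k$ be independent copies, and note that $\PP[I_k\ne I'_k]\ge3/8$. Conditionally on the runs, symmetrization and Khintchine's inequality give
\[
\EE\Bigl(\sum_kw_k(\sigma-I_k)\Bigr)^+\ge\frac14\EE\Bigl|\sum_kw_k(I_k-I'_k)\Bigr|
\ge\frac1{4\sqrt2}\EE\Bigl(\sum_{k:I_k\ne I'_k}w_k^2\Bigr)^{1/2}
\ge\frac3{32\sqrt2}\Bigl(\sum_kw_k^2\Bigr)^{1/2}\ge\frac W{16\sqrt\nu}.
\]
The third step uses $\sqrt x\ge x/\sqrt y$ for $0\le x\le y$. By Jensen's inequality, the backlog is at least $W/(16\sqrt{1+\epsilon_sW})-\epsilon_gW$.

Take $W=\lfloor2^{-11}/(\epsilon_s\epsilon_g^2)\rfloor$. Then $\epsilon_sW\ge1$, so $\sqrt{1+\epsilon_sW}\le1/(32\epsilon_g)$. The bound is therefore at least $\epsilon_gW\ge2^{-12}/(\epsilon_s\epsilon_g)$.
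\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}
We first control the estimates, then the cost, and then the two parts of the backlog.

\subsection{Accuracy of the Estimates}
Call epoch $e$ \emph{accurate} if its estimates are $\eta_e$-accurate.
\begin{lemma}
\label{lem:est}
Epoch $e$ is accurate with probability at least $1-T_e^{-3}$.
\end{lemma}
\begin{proof}
By the usual volume bound, the probability simplex in $\RR^N$ has a $(1/n_e)$-net in the $\ell_1$ norm with at most $(3n_e)^N\le T_e^N$ points. For $\bq$ in the net, $\hat f(\bq)$ is an average of $n_e$ i.i.d.\ variables in $[0,B]$ with mean $f(\bq)$. Each $\hat\lambda_i$ is such an average with mean $\lambda_i$. By Hoeffding's inequality, each of these averages deviates by more than $\eta_e/2$ with probability at most $2\exp(-n_e\eta_e^2/(2B^2))=2T_e^{-8N}$. The union of these events has probability at most $2(T_e^N+N)T_e^{-8N}\le T_e^{-3}$.

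Both $f$ and $\hat f$ are $B$-Lipschitz in the $\ell_1$ norm. Passing from the net to the simplex adds an error of at most $2B/n_e\le\eta_e/2$. Homogeneity extends the bound to all $\bq\ge0$.
\end{proof}

Set $g:=\epsilon\zeta/34$. Suppose that epoch $e$ is accurate and passes the test. By Lemma~\ref{lem:lp}(III), $|\hat\zeta-\zeta|\le2\eta_e\le\hat\zeta/16$, so $\frac{16}{17}\zeta\le\hat\zeta\le\frac{16}{15}\zeta$ and $\eta_e\le\zeta/30$. It follows that
\begin{align}
\frac d2-\eta_e&=\frac{\epsilon\hat\zeta}{16}+\eta_e\ge2g+\eta_e,\label{eq:margin}\\
d+2\eta_e&\le\frac{2\epsilon\zeta}{15}+6\eta_e\le\zeta.\label{eq:small}
\end{align}
An exploit phase that passes the test, and each slot in it, is called \emph{good} if its epoch is accurate and \emph{bad} otherwise. All other slots are called \emph{open}. In open slots $\bJ(t)=\one$ and $\bx(t)=\bA(t)$.

\subsection{Cost Optimality}
Since $\ell\le9(1+\theta)/\epsilon$, it suffices to find an absolute constant $c_1$ such that
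\begin{align}
\label{eq:excess}
\sum_{t=1}^T\frac{\EE\,C(t)-C^*}{\mathsf C_1M}\le\epsilon T+\frac{c_1B}\zeta\sqrt{N\ell T\log(2T)} .
\end{align}
Let slot $T$ lie in epoch $E$. Suppose first that $E=1$. The test fails, because $\eta_1\ge2B$ and $\hat\zeta\le B$. All BSs are on throughout, so the left side of \eqref{eq:excess} is at most $T$. Since $T\le2T_1\le8N\ell$ and $\zeta\le B$, the inequality holds.

Now let $E\ge2$, so that $T_E=2T_{E-1}\le2T$. We split the left side of \eqref{eq:excess} into three parts.

{\em Exploration.} These slots contribute at most $\sum_{e\le E}n_e\le2T_E/\ell\le\epsilon T/2$.

{\em Switching.} No BS is turned off in an open slot. One period of a timetable consists of fewer than $2K$ intervals on which $\chi$ is constant, and the sampling times $\tau$ increase. So the active set changes in at most $2K$ slots of a period, counting its first slot. Each change contributes at most $\theta$, and $2K\theta\le\epsilon P/4$. At most one period is incomplete at time $T$. The total is at most $\epsilon(T+P)/4$.

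{\em Activation in exploit phases.} Inaccurate epochs contribute at most $\sum_eT_e\cdot T_e^{-3}\le1$. If an accurate epoch fails the test, then $\zeta\le\hat\zeta+2\eta_e<34\eta_e$, and each slot contributes at most $1\le34\eta_e/\zeta$. In a good phase, the expected average of $|\bJ(t)|$ over a complete period is
\[
\hat F(\hat\bl+d)\le F(\bl+d+2\eta_e)\le F(\bl)+M\Bigl(\frac{2\epsilon}{15}+\frac{6\eta_e}\zeta\Bigr),
\]
by Lemma~\ref{lem:lp} and \eqref{eq:small}. An incomplete period contributes at most $P$.

Since $\frac12+\frac14+\frac2{15}<1$, the left side of \eqref{eq:excess} is at most
\[
\epsilon T+2P+1+\frac{34}\zeta\sum_{e\le E}\eta_eT_e .
\]
We have $P\le K\ell\le T$, so $P\le\sqrt{2N\ell T}$. Moreover,
\begin{align}
\label{eq:etaT}
\eta_eT_e=4B\sqrt{N\ell T_e\log T_e},
\end{align}
and $T_e$ doubles with $e$. Hence $\sum_{e\le E}\eta_eT_e\le14B\sqrt{2N\ell T\log(2T)}$. This proves \eqref{eq:excess} and part~1.

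\subsection{Backlog: Negative Drift of the Virtual Queue}
Let $\bY(1)=0$ and $\bY(t+1)=(\bY(t)+\bA(t)-\bx(t))^+$. Subadditivity of the positive part gives, by induction,
\begin{align}
\label{eq:split}
\bQ(t)\le\bU(t)+\bY(t)\qquad\text{for all }t .
\end{align}

\begin{lemma}
\label{lem:U}
For every $T\ge1$, $\ 4g\sum_{t=1}^T\EE\norm{\bU(t)}_1\le9NB^2T+3\norm{\bQ(1)}_2^2$.
\end{lemma}
\begin{proof}
Whenever the test is passed, $d\le B/4$. So every coordinate of $\bx(t)-\bS(t)$ lies in $[-2B,B]$, and
\[
\norm{\bU(t+1)}_2^2-\norm{\bU(t)}_2^2\le4NB^2+2\,\bU(t)\cdot(\bx(t)-\bS(t)).
\]
Condition on everything up to and including the choice of $\bJ(t)$. This determines $\bU(t)$ and the type of the slot, and it is independent of $(\bA(t),H(t))$. We drop the index $t$. By \eqref{eq:mw}, the conditional mean of $\bU\cdot\bS$ is $f(\bU\circ\bJ)$. The conditional mean of $\bU\cdot(\bx-\bS)$ is bounded as follows.
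\begin{itemize}
\item In an open slot it equals $\bU\cdot\bl-f(\bU)\le-\zeta\norm{\bU}_1\le-2g\norm{\bU}_1$.
\item In a good slot, $\bU\cdot\hat\bs_{\bJ}\le\hat f(\bU\circ\bJ)\le f(\bU\circ\bJ)+\eta_e\norm{\bU}_1$. The mean is thus at most $(\eta_e-d/2)\norm{\bU}_1\le-2g\norm{\bU}_1$, by \eqref{eq:margin}.
\item In a bad slot it is at most $B\norm{\bU}_1$.
\end{itemize}
Summing over $t$ and using $4g\le B$, we obtain
\[
4g\sum_{t=1}^T\EE\norm{\bU(t)}_1\le\norm{\bQ(1)}_2^2+4NB^2T+3B\sum_{t\ge1}\EE\bigl[\norm{\bU(t)}_1;\ t\text{ is bad}\bigr].
\]
We always have $\norm{\bU(t)}_1\le\norm{\bQ(1)}_1+NBt$, and epoch $e$ ends before time $4T_e$. By Lemma~\ref{lem:est}, the last sum is at most
\[
\sum_eT_e^{-2}\bigl(\norm{\bQ(1)}_1+4NBT_e\bigr)\le\norm{\bQ(1)}_1+NB .
\]
The claim follows from $2B\norm{\bQ(1)}_1\le NB^2+\norm{\bQ(1)}_2^2$.
\end{proof}

\subsection{Backlog: Deficit of the Timetable}
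\begin{lemma}
\label{lem:Y}
For every link $i$ and every $t$,
\[
\EE Y_i(t)\le\frac{B^2}{2g}+6BL+BL\min\Bigl\{\sqrt K,\frac B{4g}\Bigr\}.
\]
\end{lemma}
\begin{proof}
Let $\mathcal G$ be generated by the arrivals and channel states in all explore phases, which occupy a deterministic set of slots. It determines the type of each slot and all the solutions $(\hat\sigma_j,\hat\bs_j)_j$. The permutations, the sampling times and the arrivals in exploit phases are independent of $\mathcal G$ and of each other.

If $t'$ is the $u$-th slot of a good phase, in epoch $e$, define
\begin{align*}
\tilde s(t')&:=\int_{u-1}^u\hat s_{\chi(\tau),i}\,d\tau,&
y(t')&:=\sum_j\hat\sigma_j\hat s_{j,i}-\tilde s(t'),&
\xi(t')&:=A_i(t')-\lambda_i+\tilde s(t')-\hat s_{\bJ(t'),i}.
\end{align*}
We have $\sum_j\hat\sigma_j\hat s_{j,i}\ge\hat\lambda_i+d\ge\lambda_i+d-\eta_e$. By \eqref{eq:margin},
\[
A_i(t')-x_i(t')\le\xi(t')+y(t')+\eta_e-\frac d2\le\bigl(\xi(t')-g\bigr)+\bigl(y(t')-g-\eta_e\bigr).
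\]
The increment $A_i-x_i$ is zero in open slots and at most $2B$ in bad slots. Lindley's formula $Y_i(t)=\max_{1\le t_0\le t}\sum_{t_0\le t'<t}(A_i(t')-x_i(t'))$ therefore gives
\begin{align}
\label{eq:three}
Y_i(t)\le\max_{t_0}\sum_{\substack{t_0\le t'<t\\ t'\text{ good}}}\bigl(\xi(t')-g\bigr)
+\max_{t_0}\sum_{\substack{t_0\le t'<t\\ t'\text{ good}}}\bigl(y(t')-g-\eta_{e(t')}\bigr)
+2B\cdot\#\{\text{bad slots}\},
\end{align}
where $e(t')$ is the epoch of $t'$.

The last term has mean at most $2B\sum_eT_e^{-2}\le2BL$. For the first term, condition on $\mathcal G$ and on the permutations. The $\xi(t')$ are then independent with mean zero, and each lies in an interval of length $2B$. Lemma~\ref{lem:perm}(a), applied backwards in time, bounds the mean of the first term by $B^2/(2g)$.

We next show that only two phases matter for the middle term. Consider the good phases that begin before $t$, with the last one truncated to the slots before $t$. Let $V$ be the largest sum of $y-g$ over a final segment, possibly empty, of the last of these phases. Define $V'$ in the same way for the second last. A phase that does not exist contributes $0$.

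We have $|y|\le B$, and $y$ sums to zero over any $P$ consecutive slots of a phase. So any segment of a phase contributes at most $BP$ to the middle sum in \eqref{eq:three}. A complete phase contributes at most $-\eta_eT_e$. This is at most $-BP$ by \eqref{eq:etaT}, because $N\ell\ge P/2$ and $T_e\ge P$. If the sum starts in a phase earlier than the second last, its first segment is thus offset by the complete phase that follows. The sum is then at most its part in the last phase. In all cases the middle term is at most $V+V'$.

It remains to bound $V$ given $\mathcal G$, which fixes the phase and its end point. The argument for $V'$ is identical. A final segment consists of at most two incomplete blocks and a run of $k\ge0$ complete blocks. The incomplete blocks contribute at most $2BL$. The run ends at the last block boundary, which does not depend on the segment. Let $v_1,\dots,v_K$ be the sums of $y$ over the $K$ blocks in their original order. They are determined by $\mathcal G$, sum to zero, and lie in an interval of length $BL$. Read backwards from the boundary, the blocks repeat a uniformly random permutation with period $K$. Removing $K$ blocks from the run increases the sum of $y-g$, so only $k\le K$ matters. Lemma~\ref{lem:perm}(b), with $b=BL$ and $\delta=gL$, gives
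\[
\EE[V\mid\mathcal G]\le2BL+\frac{BL}2\min\Bigl\{\sqrt K,\frac B{4g}\Bigr\}.
\]
Adding the three terms of \eqref{eq:three} proves the lemma.
\end{proof}

To finish, let $\rho:=\min\{\sqrt N,B/(\epsilon\zeta)\}\ge1$. Since $g=\epsilon\zeta/34$ and $K\le2N$, Lemma~\ref{lem:Y} gives $\EE Y_i(t)\le17B^2/(\epsilon\zeta)+15BL\rho$. From $L\le1+8\theta/\epsilon$ we get $BL\rho\le8\Psi$. Part~2 of Theorem~\ref{thm:upper} now follows from \eqref{eq:split} and Lemma~\ref{lem:U}.\qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
Multiplying all arrivals and rates by $B$ multiplies the queues, $\zeta$ and $\Psi$ by $B$, and leaves the costs unchanged. We may therefore take $B=1$ and $\zeta\le1/4$.

\subsection{The Network}
Let $n=N/2$, and let $D$ be the largest even integer with
\begin{align}
\label{eq:D}
D\le\min\bigl\{n/64,\ (512\,\epsilon\zeta)^{-2}\bigr\}.
\end{align}
The assumptions give $D\ge4$, and $D$ is at least half of the right side. Take $\bG$ from Lemma~\ref{lem:kashin}.

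The links are the pairs $(i,s)$ with $1\le i\le n$ and $s\in\{-1,1\}$. Each link has its own BS. We identify activation vectors and binary rate vectors with sets of links. For $1\le k\le D$, let
\[
j_k:=\{(i,G_{ik}):1\le i\le n\}.
\]
Then $|j_k|=n$, each link lies in exactly half of these sets, and $|j_k\setminus j_{k'}|\ge n/6$ for $k\ne k'$.

The arrivals are independent Bernoulli$(1/2)$ variables. The channel has two states, and every active BS sees the current one. With probability $p:=2\zeta\le1/2$ the channel is \emph{clear}, and any set of links can be served at unit rate. Otherwise, a set can be served at unit rate only if it is contained in some $j_k$.

Serve all links in clear slots, and a uniformly random $j_k$ in the others. This gives each link the rate $p+(1-p)/2=\frac12+\zeta$. No rule has a larger total rate, so the slack is exactly $\zeta$. The uniform mixture of the sets $j_k$ is feasible in \eqref{eq:lp} at $\bl$, so $F(\bl)\le n$.

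\subsection{Consequences of Near-Optimal Cost}
Fix an $\epsilon$-optimal policy with backlog $\bar Q<\infty$. Then $\EE\norm{\bQ(T)}_1=o(T)$. Indeed, the total queue length falls by at most $N$ per slot. If $\EE\norm{\bQ(T)}_1\ge\delta T$, it stays above $\delta T/2$ in expectation for $\lfloor\delta T/(2N)\rfloor$ further slots. Since $\bar Q<\infty$, for each $\delta>0$ this can happen for only finitely many $T$.

For a process $Z(t)$, write $\av Z$ for the limit of $\frac1T\sum_{t\le T}\EE Z(t)$. Only finitely many processes occur below, and we take all limits along one sequence $T\to\infty$ on which they exist. A fixed time shift does not change these limits.

We attach an index $k(t)$ to each slot. In a clear slot, $k(t)$ minimizes $|\bJ(t)\setminus j_k|$. In any other slot, $k(t)$ is an index with $\bS(t)\subseteq j_{k(t)}$. Define
\[
a(t):=|\bJ(t)\setminus j_{k(t)}|,\qquad b(t):=|j_{k(t)}\setminus\bJ(t)|,\qquad w(t):=|\bJ(t-1)\setminus\bJ(t)| .
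\]
Let $X(t):=\bJ(t)\setminus j_{k(t)}$ in clear slots and $X(t):=\emptyset$ otherwise. In every slot,
\begin{align}
\label{eq:cover}
\bS(t)\subseteq\bigl(\bJ(t)\cap j_{k(t)}\bigr)\cup X(t).
\end{align}

\begin{lemma}
\label{lem:rigid}
We have $\av{a+b}\le6\epsilon n$, $\ \theta\av w\le2\epsilon n$, and $\av{|X|}\le8\epsilon\zeta n$.
\end{lemma}
\begin{proof}
Since $\bJ(t)$ is independent of $H(t)$, we have $\EE|X(t)|=p\,\EE\min_k|\bJ(t)\setminus j_k|\le p\,\EE a(t)$. The total arrival rate is $n$ and $\EE\norm{\bQ(T)}_1=o(T)$. So \eqref{eq:cover} gives $n\le\av{|\bS|}\le n-\av b+\av{|X|}$, and hence
\[
\av b\le\av{|X|}\le p\av a .
\]
We also have $|\bJ(t)|=n-b(t)+a(t)$. Since $F(\bl)\le n$ and $M=2n$, $\epsilon$-optimality gives $\av a-\av b+\theta\av w\le2\epsilon n$. As $p\le1/2$, this implies $\av a/2+\theta\av w\le2\epsilon n$. The three bounds follow.
\end{proof}

\subsection{Backlog at the End of a Window}
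Fix an integer $W\ge1$. For the window $I=\{t,\dots,t+W-1\}$, let $\bz=\bz(t)\in\RR^D$ be given by
\[
z_k:=\frac WD-\#\{t'\in I:k(t')=k\}.
\]
Its coordinates sum to zero.

\begin{lemma}
\label{lem:window}
For every $W\ge1$,
\[
2n\bar Q\ge\frac14\max\bigl\{n\sqrt W,\ \av{\norm{\bG\bz}_1}\bigr\}-8\epsilon\zeta nW .
\]
\end{lemma}
\begin{proof}
Let $y_i:=(\bG\bz)_i/2$ and $Z_{i,s}:=\sum_{t'\in I}(A_{i,s}(t')-\frac12)$. The number of slots $t'\in I$ with $(i,s)\in j_{k(t')}$ is
\[
\sum_k\Bigl(\frac WD-z_k\Bigr)\frac{1+sG_{ik}}2=\frac W2-sy_i ,
\]
because $\bz$ and the rows of $\bG$ sum to zero. By \eqref{eq:cover},
\begin{align}
\label{eq:deficit}
\norm{\bQ(t+W)}_1\ge\sum_{i=1}^n\Bigl[(Z_{i,1}+y_i)^++(Z_{i,-1}-y_i)^+\Bigr]-\sum_{t'\in I}|X(t')| .
\end{align}
The $i$-th bracket equals $\frac12(Z_{i,1}+Z_{i,-1})+\frac12\Delta_i$, where $\Delta_i:=|Z_{i,1}+y_i|+|Z_{i,-1}-y_i|$. Its mean is $\frac12\EE\Delta_i$. The triangle inequality gives
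\[
\Delta_i\ge|Z_{i,1}+Z_{i,-1}|\qquad\text{and}\qquad\Delta_i\ge2|y_i|-|Z_{i,1}-Z_{i,-1}| .
\]
Each of $Z_{i,1}\pm Z_{i,-1}$ is a sum of $2W$ independent uniform $\pm\frac12$ variables. By Khintchine's inequality, the first bound gives $\EE\Delta_i\ge\sqrt W/2$. Averaging the two bounds gives $\EE\Delta_i\ge\EE|y_i|$, whatever the dependence of $y_i$ on the arrivals. Now take expectations and time averages in \eqref{eq:deficit}, and use Lemma~\ref{lem:rigid}.
\end{proof}

\begin{lemma}
\label{lem:miss}
If $1\le W\le\theta D/(96\epsilon)$, then $\av{\norm{\bG\bz}_1}\ge nW/(8\sqrt D)$.
\end{lemma}
\begin{proof}
Call slot $t$ \emph{regular} if $a(t)+b(t)\le n/24$. By Lemma~\ref{lem:rigid} and Markov's inequality, the average fraction of irregular slots is at most $144\epsilon\le1/4$. If $t_1<t_2$ are regular and $k(t_1)\ne k(t_2)$, then
\[
\sum_{t_1<t'\le t_2}w(t')\ge|\bJ(t_1)\setminus\bJ(t_2)|\ge|j_{k(t_1)}\setminus j_{k(t_2)}|-b(t_1)-a(t_2)\ge\frac n{12}.
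\]
Let $\mathcal K$ be the set of indices attached to the regular slots of $I$. Applying this inequality to successive regular slots gives $|\mathcal K|\le1+\frac{12}n\sum_{t'\in I}w(t')$. Hence
\[
\av{|\mathcal K|}\le1+\frac{24\epsilon W}\theta\le1+\frac D4\le\frac D2 .
\]
An index outside $\mathcal K$ occurs in $I$ only in irregular slots. Since $\bz$ sums to zero,
\[
\frac12\norm{\bz}_1\ge\sum_{k\notin\mathcal K}z_k\ge W\Bigl(1-\frac{|\mathcal K|}D\Bigr)-\#\{\text{irregular slots in }I\}.
\]
Taking averages gives $\av{\norm{\bz}_1}\ge W/2$. Finally, \eqref{eq:kashin} gives $\norm{\bG\bz}_1\ge n\norm{\bz}_1/(4\sqrt D)$.
\end{proof}

We now choose two window lengths. First take $W=\lfloor(64\epsilon\zeta)^{-2}\rfloor\ge1$. Then $8\epsilon\zeta W\le\sqrt W/8$, and Lemma~\ref{lem:window} gives
\begin{align}
\label{eq:first}
\bar Q\ge\frac{\sqrt W}{16}\ge\frac{2^{-11}}{\epsilon\zeta}.
\end{align}
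Next take $W=\lfloor\theta D/(96\epsilon)\rfloor$, and suppose that $W\ge1$. By \eqref{eq:D}, $8\epsilon\zeta\le1/(64\sqrt D)$. Lemmas~\ref{lem:window} and~\ref{lem:miss} give $2\bar Q\ge W/(32\sqrt D)-W/(64\sqrt D)$. Since $W\ge\theta D/(192\epsilon)$, we get
\begin{align}
\label{eq:second}
\bar Q\ge2^{-15}\,\frac{\theta\sqrt D}\epsilon .
\end{align}
If instead $W=0$, then $\theta\sqrt D/\epsilon<48$, and \eqref{eq:second} follows from \eqref{eq:first}.

By the choice of $D$, $\sqrt D$ is at least an absolute constant times $\min\{\sqrt N,1/(\epsilon\zeta)\}$. Averaging \eqref{eq:first} and \eqref{eq:second} gives $\bar Q\ge c'\Psi$.\qed

\end{document}
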